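# BEST APPROXIMATION BY A PAIR OF SUBSPACES IS NP-HARD FOR THE LINEAR RESPONSE EIGENVALUE PROBLEM IN ITS ORIGINAL FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Li showed that their trace minimization principle for the linear response eigenvalue problem, restricted to a pair of subspaces, is solved by the eigenvalues of a small projection matrix. They asked whether the same can be done in the original variables of the random phase approximation. We prove that it cannot be done in polynomial time unless P = NP. For positive definite problems of order $2n$, with the number $k$ of wanted eigenvalues part of the input, the restricted minimum is NP-hard to approximate within the factor $2^{(\log n)^{1-\epsilon}}$ for every fixed $0<\epsilon<1$. The hard instances have $n=4k$ and polynomially bounded condition numbers. The two subspaces can be nested coordinate subspaces, or they can have equal dimensions and be arbitrarily close to each other. In the other direction, a one-parameter family of Hermitian pencils gives a polynomial-time estimate within the factor $2k$.

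**Key words.** linear response, random phase approximation, trace minimization, structure-preserving projection, hardness of approximation

**AMS subject classifications.** 65F15, 15A18, 68Q17

## 1. Introduction.

The linear response (LR) eigenvalue problem arises from the random phase approximation in the form

$$\begin{bmatrix}A&B\\-B&-A\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}=\lambda\begin{bmatrix}u\\v\end{bmatrix},\qquad \Omega:=\begin{bmatrix}A&B\\B&A\end{bmatrix}\succ0,\tag{1.1}$$

with $A,B\in\mathbb R^{n\times n}$ symmetric. Its eigenvalues are $\pm\lambda_i$, where $0<\lambda_1\le\cdots\le\lambda_n$. An orthogonal change of variables turns its matrix into $\left[\begin{smallmatrix}0&K\\M&0\end{smallmatrix}\right]$, with $K=A-B$ and $M=A+B$. Extending the characterization of $\lambda_1$ by Thouless [18], Bai and Li [4] proved that

$$\sum_{i=1}^k\lambda_i=\frac12\min_{X^{\rm T}Y=I_k}\operatorname{trace}(X^{\rm T}KX+Y^{\rm T}MY).\tag{1.2}$$

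The substitution $X=U-V$, $Y=U+V$ gives the same principle in the original variables. The sum in (1.2) is the minimum of

$$f(U,V)=\operatorname{trace}\left(\begin{bmatrix}U\\V\end{bmatrix}^{\rm T}\Omega\begin{bmatrix}U\\V\end{bmatrix}\right)\tag{1.3}$$

subject to

$$U^{\rm T}U-V^{\rm T}V=I_k,\qquad U^{\rm T}V=V^{\rm T}U.\tag{1.4}$$

The computational value of (1.2) comes from [5, Theorems 3.1 and A.1]. If the columns of $X$ and $Y$ are confined to two given subspaces, the minimum is again a sum of eigenvalues, now of a small projected LR problem. The corresponding best approximation in the original variables is

$$\tau_k=\min\{f(U,V):\ \text{(1.4) holds},\ \operatorname{span}(U)\subseteq\mathcal U,\ \operatorname{span}(V)\subseteq\mathcal V\},\tag{1.5}$$

where $k\le\dim\mathcal U$. The minimum exists because $V=0$ is allowed and $f$ is coercive. In [5, Remark 3.1], Bai and Li ask whether their technique has a counterpart in these variables, and they report finding no suitable projection matrix. In [5, section 4.3] they give this as their reason for building block algorithms on $K$ and $M$.

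Several neighboring problems do reduce to eigenvalue computations. This is so for (1.5) when $k=1$, when $\mathcal V=\{0\}$ (the Tamm–Dancoff approximation), and when $\mathcal V=\mathcal U$. It is also so if the second equation in (1.4) is discarded, by the trace principles for definite pencils [11, 15]. The projection technique has been extended to generalized LR problems [6], and related block methods exist for definite pencils [12] and Bethe–Salpeter matrices [16]. To our knowledge, the complexity of (1.5) has not been determined.

Hardness is known for some other problems with orthogonality constraints. They include quadratic optimization over orthogonal projectors [13], the unbalanced Procrustes problem [17], and two-sided trace minimization with a linear term [19]. In each of these the objective goes beyond a plain trace such as (1.3).

We show that the obstacle met by Bai and Li is intrinsic. With $k$ part of the input, it is NP-hard to approximate $\tau_k$ within

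$$g_\epsilon(n)=2^{(\log n)^{1-\epsilon}}$$

for any fixed $0<\epsilon<1$. This factor eventually exceeds every power of $\log n$. Hardness already occurs when $U$ is unrestricted and half of the rows of $V$ are set to zero. So, unless P = NP, no projection matrix constructed in polynomial time, of whatever order or structure, always reproduces $\tau_k$ even roughly. We also show that the factor cannot be raised beyond $2k$.

Section 2 relates (1.5) to trace minimization under a general nonsymmetric constraint. Section 3 uses such a constraint to encode a covering problem for ellipsoids, and section 4 completes the hardness proof. Section 5 gives the factor $2k$ estimate, using a lemma proved in the appendix. Section 6 discusses the scope of the results.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\oplus$ is the direct sum. We write $X\succeq Y$ when $X-Y$ is positive semidefinite. The imaginary unit is $\mathrm i$, and $(\cdot)^{\rm H}$ is the conjugate transpose. Logarithms are to base 2. Complexity is measured in bit operations on rational input.

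## 2. Trace minimization with a nonsymmetric constraint.

By separating symmetric and skew-symmetric parts, we see that (1.4) is the single equation $(U-V)^{\rm T}(U+V)=I_k$. Also

$$f(U,V)=\tfrac12\operatorname{trace}\big((U-V)^{\rm T}K(U-V)+(U+V)^{\rm T}M(U+V)\big).\tag{2.1}$$

Let $\hat U,\hat V$ be basis matrices of $\mathcal U,\mathcal V$, and put

$$C=(\hat U\oplus\hat V)^{\rm T}\Omega(\hat U\oplus\hat V),\qquad W=[\hat U,-\hat V]^{\rm T}[\hat U,\hat V].\tag{2.2}$$

Then

$$\tau_k=\min_{Z^{\rm T}WZ=I_k}\operatorname{trace}(Z^{\rm T}CZ).\tag{2.3}$$

We need an approximate converse, in which $W$ and $C$ are prescribed. Let $n=2\ell$. We use two families of subspaces:

$$\mathcal U=\mathbb R^n,\qquad\mathcal V=\operatorname{span}\begin{bmatrix}I_\ell\\0\end{bmatrix},\tag{2.4}$$

$$\mathcal U=\operatorname{span}\begin{bmatrix}I_\ell\\\sigma I_\ell\end{bmatrix},\qquad\mathcal V=\operatorname{span}\begin{bmatrix}I_\ell\\-\sigma I_\ell\end{bmatrix},\qquad0<\sigma<1.\tag{2.5}$$

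In (2.5) all canonical angles between the subspaces equal $2\arctan\sigma$.

Take any $W\in\mathbb R^{\ell\times\ell}$, any symmetric $C\succeq I_\ell$, and a penalty parameter $\zeta\ge1$. We specify $K$ and $M$ through their quadratic forms, and set $A=(M+K)/2$ and $B=(M-K)/2$.

For (2.4), let

$$\begin{aligned}\begin{bmatrix}x\\z\end{bmatrix}^{\rm T}K\begin{bmatrix}x\\z\end{bmatrix}&=z^{\rm T}Cz+2\zeta^2\|x-z\|^2,\\ \begin{bmatrix}x\\z\end{bmatrix}^{\rm T}M\begin{bmatrix}x\\z\end{bmatrix}&=z^{\rm T}Cz+2\zeta^2\|x-(W-I)z\|^2.\end{aligned}\tag{2.6}$$

The pairs $(U,V)$ with columns in the subspaces are parametrized by arbitrary $Z,\Delta_1,\Delta_2\in\mathbb R^{\ell\times k}$ through

$$U-V=\begin{bmatrix}Z+\Delta_1\\Z\end{bmatrix},\qquad U+V=\begin{bmatrix}(W-I)Z+\Delta_2\\Z\end{bmatrix}.$$

The objective and the constraint become

$$f=\operatorname{trace}(Z^{\rm T}CZ)+\zeta^2\big(\|\Delta_1\|_{\rm F}^2+\|\Delta_2\|_{\rm F}^2\big),\tag{2.7}$$

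$$Z^{\rm T}WZ+Z^{\rm T}\Delta_2+\Delta_1^{\rm T}(W-I)Z+\Delta_1^{\rm T}\Delta_2=I_k.\tag{2.8}$$

For (2.5), let

$$\begin{bmatrix}z\\\sigma x\end{bmatrix}^{\rm T}K\begin{bmatrix}z\\\sigma x\end{bmatrix}=\begin{bmatrix}x\\\sigma z\end{bmatrix}^{\rm T}M\begin{bmatrix}x\\\sigma z\end{bmatrix}=z^{\rm T}Cz+\zeta^2\|(1+\sigma^2)x-Wz\|^2.\tag{2.9}$$

Now $U-V=\left[\begin{smallmatrix}Z\\\sigma X\end{smallmatrix}\right]$ and $U+V=\left[\begin{smallmatrix}X\\\sigma Z\end{smallmatrix}\right]$ with $X,Z$ arbitrary. The constraint reads $Z^{\rm T}X+\sigma^2X^{\rm T}Z=I_k$. Since $\sigma^2\ne1$, it is equivalent to $(1+\sigma^2)Z^{\rm T}X=I_k$. We therefore obtain (2.7) and (2.8) again, with $\Delta_1=0$ and $\Delta_2=(1+\sigma^2)X-WZ$.

In both cases $\Delta_1=\Delta_2=0$ is allowed whenever $Z^{\rm T}WZ=I_k$. At a minimizer, (2.7) gives $\|Z\|\le\sqrt{\tau_k}$ and $\|\Delta_i\|\le\sqrt{\tau_k}/\zeta$, which bounds the last three terms on the left of (2.8). Finally, if one of the forms in (2.6) or (2.9) has the value $\phi$, then $\|z\|\le\sqrt\phi$ and $\|x\|\le(\|W\|+2)\sqrt\phi$. We have proved the following.

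**LEMMA 2.1.** *Let $k\le\ell$. For either family of subspaces, the matrices constructed above satisfy $K,M\succeq(\|W\|+3)^{-2}I_n$. Moreover:*

1. *$\tau_k\le\operatorname{trace}(Z^{\rm T}CZ)$ for every $Z\in\mathbb R^{\ell\times k}$ with $Z^{\rm T}WZ=I_k$;*
2. *some $Z\in\mathbb R^{\ell\times k}$ has $\operatorname{trace}(Z^{\rm T}CZ)\le\tau_k$ and $\|Z^{\rm T}WZ-I_k\|\le(\|W\|+3)\tau_k/\zeta$.*

## 3. Ellipsoidal covers.

Let $L_1,\ldots,L_m$ be integer $p\times s$ matrices. We call a symmetric positive definite $E\in\mathbb R^{p\times p}$ a *cover* if

$$\lambda_{\min}(L_j^{\rm T}E^{-1}L_j)\le1\qquad\text{for }1\le j\le m.\tag{3.1}$$

Geometrically, for each $j$ the ellipsoid $\{y:y^{\rm T}E^{-1}y\le1\}$ must contain the image under $L_j$ of some unit vector. The choice of these $m$ unit vectors will carry the combinatorial difficulty. In this section we express the least trace of a cover, up to constants, in the form (2.3).

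Set

$$L=[L_1,\ldots,L_m],\quad r=ms,\quad k=2r,\quad\gamma=2\|L\|_{\rm F}^2+6,\quad\Gamma=(m+1)\gamma.$$

Define two diagonal matrices of order $r$, each made of $m$ blocks of order $s$:

$$Q=\bigoplus_{j=1}^mj\gamma I_s,\qquad P=\bigoplus_{j=1}^m\operatorname{diag}\big(j\gamma+4,\ (j+1)\gamma,\ldots,(j+1)\gamma\big).$$

Both diagonals are nondecreasing. Define further, with order $\ell=4r$,

$$W=\begin{bmatrix}P&I_r\\-I_r&P\end{bmatrix}\oplus\begin{bmatrix}-Q&-I_r\\I_r&-Q\end{bmatrix},\qquad C=I_{4r}+k\,(0_{2r}\oplus L^{\rm T}L\oplus L^{\rm T}L).\tag{3.2}$$

The design rests on a simple observation. The one equation $Z^{\rm T}WZ=I_k$ fixes the Hermitian part of $(1+\mathrm it)Z^{\rm T}WZ$ for every real $t$. The value $t=j\gamma+4$ will enforce the $j$th condition in (3.1).

**THEOREM 3.1.** *Let $W$ and $C$ be as in (3.2).*

1. *If $E\succeq I_p$ is a cover, then some $Z\in\mathbb R^{\ell\times k}$ satisfies $Z^{\rm T}WZ=I_k$ and $\operatorname{trace}(Z^{\rm T}CZ)\le4k\operatorname{trace}(E)$.*
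2. *If $Z\in\mathbb R^{\ell\times k}$ and $\|Z^{\rm T}WZ-I_k\|\le1/(2\Gamma)$, then there is a cover of trace at most $16\big(p+\operatorname{trace}(Z^{\rm T}CZ)/k\big)$.*

*Proof.* For item 1, let $G_0=I_r+L^{\rm T}E^{-1}L$, so that $\|G_0\|\le\gamma/2$. By (3.1) there is a unit vector $x_j\in\mathbb R^r$, supported on the $j$th block, with $x_j^{\rm T}G_0x_j\le2$. If $z=y+\alpha x_j$ with $y$ supported on the first $j-1$ blocks, then

$$z^{\rm T}(Q+G_0-j\gamma I)z\le-\gamma\|y\|^2+2y^{\rm T}G_0y+2\alpha^2x_j^{\rm T}G_0x_j\le4\|z\|^2.$$

Number the eigenvalues of $Q+G_0$ in nondecreasing order. By the Courant–Fischer theorem, eigenvalue $(j-1)s+1$ is at most $j\gamma+4$. By Weyl's inequality, eigenvalue $js$ is at most $j\gamma+\gamma/2$. So each eigenvalue is at most the corresponding diagonal entry of $P$, and there is an orthogonal $O$ with

$$G:=O^{\rm T}PO-Q\succeq G_0.$$

Put $X=G^{-1/2}$ and $Y=OX$. Then $Y^{\rm T}Y=X^{\rm T}X$ and $Y^{\rm T}PY-X^{\rm T}QX=I_r$. Hence

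$$Z=\begin{bmatrix}Y\oplus Y\\X\oplus X\end{bmatrix}$$

satisfies $Z^{\rm T}WZ=I_k$. We have $\|Z\|_{\rm F}^2=4\operatorname{trace}(G^{-1})\le2k$. With $\hat L=E^{-1/2}L$, we also have

$$LG^{-1}L^{\rm T}\preceq LG_0^{-1}L^{\rm T}=E^{1/2}\hat L(I+\hat L^{\rm T}\hat L)^{-1}\hat L^{\rm T}E^{1/2}\preceq E.$$

Thus $\operatorname{trace}(Z^{\rm T}CZ)\le2k+2k\operatorname{trace}(E)\le4k\operatorname{trace}(E)$.

For item 2, partition $Z$ from top to bottom into $r\times k$ blocks $Y_1,Y_2,X_1,X_2$. Let

$$X_\pm=\frac{X_1\pm\mathrm iX_2}{\sqrt2},\qquad Y_\pm=\frac{Y_1\pm\mathrm iY_2}{\sqrt2},$$

$$E_0=I_p+L(X_1X_1^{\rm T}+X_2X_2^{\rm T})L^{\rm T}=I_p+L(X_+X_+^{\rm H}+X_-X_-^{\rm H})L^{\rm T}.$$

Since $\operatorname{trace}(E_0)\le p+\operatorname{trace}(Z^{\rm T}CZ)/k$, it suffices to show that $16E_0$ is a cover.

Fix $j$ and let $t=j\gamma+4$, so that $|1+\mathrm it|\le\Gamma$. For a unit vector $c\in\mathbb C^k$, write $x_\pm=X_\pm c$ and $y_\pm=Y_\pm c$. The hypothesis and (3.2) give

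$$\begin{aligned}\tfrac12&\le\operatorname{Re}\big[(1+\mathrm it)\,c^{\rm H}Z^{\rm T}WZc\big]\\&=y_+^{\rm H}(P+tI)y_++y_-^{\rm H}(P-tI)y_--x_+^{\rm H}(Q+tI)x_+-x_-^{\rm H}(Q-tI)x_-.\end{aligned}\tag{3.3}$$

Choose $c$ so that the following entries vanish:

- all $r$ entries of $y_+$;
- the last $r-(j-1)s-1$ entries of $y_-$;
- the first $(j-1)s$ entries of $x_-$.

This is possible because these are only $k-1$ homogeneous linear equations. The first $(j-1)s+1$ diagonal entries of $P$ are at most $t$, so the first three terms on the right of (3.3) are nonpositive. Let $\xi$ be the $j$th block of $x_-$, and let $\eta$ collect its later blocks. Then (3.3) yields

$$\tfrac12+(\gamma-4)\|\eta\|^2\le4\|\xi\|^2.\tag{3.4}$$

In particular $\xi\ne0$. Since $E_0\succeq I_p+(Lx_-)(Lx_-)^{\rm H}$, we have $\|E_0^{-1/2}Lx_-\|\le1$ and $\|E_0^{-1/2}\|\le1$. By (3.4),

$$\|E_0^{-1/2}L_j\xi\|^2\le(1+\|L\|\,\|\eta\|)^2\le2+2\|L\|^2\|\eta\|^2\le16\|\xi\|^2.$$

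Therefore $\lambda_{\min}(L_j^{\rm T}E_0^{-1}L_j)\le16$, as required. ∎

## 4. Hardness of best approximations.

### 4.1. Constraint systems.

A *constraint system* $\Phi$ of arity $D$ has variables ranging over a finite alphabet $\Sigma$ and has $h$ constraints. Each constraint names $D$ distinct variables and lists the tuples of values that it accepts. The largest fraction of constraints satisfied by one assignment is denoted by $\operatorname{val}(\Phi)$. We use the following form of the low-error PCP theorem.

**THEOREM 4.1** (Dinur, Fischer, Kindler, Raz, and Safra [9]). *For every $0<\beta<1$ there are constants $D$ and $c>0$ and a polynomial-time algorithm with the following property. It maps each sufficiently long 3SAT formula $\varphi$, of length $|\varphi|$, to a system $\Phi$ of arity $D$ with $|\Sigma|\le2^{O((\log|\varphi|)^\beta)}$. If $\varphi$ is satisfiable, then $\operatorname{val}(\Phi)=1$. Otherwise $\operatorname{val}(\Phi)\le2^{-c(\log|\varphi|)^\beta}$.*

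Here the lists can be written out because $|\Sigma|^D$ is polynomially bounded, and constraints on fewer than $D$ variables are padded with new variables.

We make three normalizations. Every variable occurs in some constraint. No list is empty, since otherwise $\varphi$ is visibly unsatisfiable. All lists have the same length $s$, which is arranged by repeating tuples.

### 4.2. From constraint systems to covers.

We shall read off from a cheap cover a short list of values for each variable, and then pick from the lists at random. This way of using a PCP is due to [3, 10]. The additional difficulty here is that a cover need not be diagonal. We neutralize its off-diagonal entries with 4-wise independent signs, by a variance estimate of the kind used in [2].

Suppose that the variable $\alpha$ occurs in $d_\alpha$ constraints. Set

$$w_\alpha=\lceil\sqrt{d_\alpha}\,\rceil,\qquad w=\sum_\alpha w_\alpha^2,\qquad q=2D(sw|\Sigma|)^2,\qquad T=q^2w.$$

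Then $Dh\le w\le4Dh$, and there are at most $w$ variables. Give each pair $(\alpha,a)$ with $a\in\Sigma$ its own block of $q$ coordinates. The total number $p$ of coordinates satisfies

$$p\le q|\Sigma|w\le T.\tag{4.1}$$

For each constraint $e$, form a $p\times s$ matrix $\bar L_e$ with one column for each listed tuple. If the tuple assigns $a$ to $\alpha$, the column has the entry $w_\alpha$ throughout the block $(\alpha,a)$. Its other entries are zero, so it has $Dq$ nonzero entries.

By [1], we can construct in time polynomial in $ps$ a family of matrices $\Xi\in\{\pm1\}^{p\times s}$ such that any four entries of a uniformly chosen member are independent and unbiased. Repeating the family if necessary, we assume that it has at least $p$ members. Let $L_1,\ldots,L_m$ be the entrywise products $\bar L_e\circ\Xi$, taken over all $e$ and all $\Xi$.

**LEMMA 4.2.** *For these matrices the following hold.*

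1. *If $\operatorname{val}(\Phi)=1$, there is a cover $E\succeq I_p$ with $\operatorname{trace}(E)\le(D+1)T$.*
2. *Every cover $E$ satisfies $\operatorname{val}(\Phi)^{-1/D}\le8\big(1+\operatorname{trace}(E)/T\big)$.*

*Proof.* Take a satisfying assignment. Let $E$ be block diagonal, equal to $Dqw_\alpha^2I_q$ on the block $(\alpha,a)$ when $a$ is the value of $\alpha$, and equal to $I_q$ on all other blocks. Its trace is at most $DT+p\le(D+1)T$. In each $L_j$, the column $y$ belonging to the assigned tuple has $y^{\rm T}E^{-1}y=1$. This proves item 1.

Now let $E$ be any cover, and put

$$\widetilde E=E+\frac q{|\Sigma|}I_p,\qquad F=\widetilde E^{-1}.$$

Then $\widetilde E$ is a cover and $\|F\|\le|\Sigma|/q$. By (4.1), $\operatorname{trace}(\widetilde E)\le\operatorname{trace}(E)+T$. Denote the diagonal blocks of $\widetilde E$ and $F$ by $\widetilde E_{\alpha,a}$ and $F_{\alpha,a}$.

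Fix a constraint $e$, and for a random $\Xi$ consider the $s\times s$ matrix

$$R=(\bar L_e\circ\Xi)^{\rm T}F(\bar L_e\circ\Xi).$$

Its mean $\bar R$ is diagonal. The diagonal entry belonging to a tuple $(a_\alpha)_{\alpha\in e}$ is $\sum_{\alpha\in e}w_\alpha^2\operatorname{trace}(F_{\alpha,a_\alpha})$. By 4-wise independence, the variance of the $(i,i')$ entry of $R$ is at most

$$2\sum_{b,b'=1}^p(\bar L_e)_{bi}^2\,(\bar L_e)_{b'i'}^2\,F_{bb'}^2\le2w^2Dq\,\|F\|^2\le\frac1{s^2}.$$

Hence $\|R-\bar R\|_{\rm F}\le1$ for some $\Xi$ in the family. Since $\lambda_{\min}(R)\le1$ for every $\Xi$, some diagonal entry of $\bar R$ is at most 2.

Call the value $a$ of $\alpha$ *marked* if $w_\alpha^2\operatorname{trace}(F_{\alpha,a})\le2$. We have shown that every constraint accepts a tuple consisting of marked values. Let $n_\alpha\ge1$ be the number of marked values of $\alpha$.

Corresponding diagonal entries of $\widetilde E$ and $F$ have product at least 1. By the Cauchy–Schwarz inequality, $\operatorname{trace}(\widetilde E_{\alpha,a})\operatorname{trace}(F_{\alpha,a})\ge q^2$. Each marked value of $\alpha$ thus contributes at least $q^2d_\alpha/2$ to $\operatorname{trace}(\widetilde E)$. It follows that

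$$\bar n:=\frac1{Dh}\sum_\alpha d_\alpha n_\alpha\le\frac{2\operatorname{trace}(\widetilde E)}{q^2Dh}\le8\Big(1+\frac{\operatorname{trace}(E)}T\Big).\tag{4.2}$$

Give each variable, independently, a uniformly chosen marked value. The constraint $e$ is then satisfied with probability at least

$$\prod_{\alpha\in e}n_\alpha^{-1}\ge\Big(\frac1D\sum_{\alpha\in e}n_\alpha\Big)^{-D}.$$

Averaging over $e$ and using the convexity of $x^{-D}$ gives $\operatorname{val}(\Phi)\ge\bar n^{-D}$. Item 2 follows from (4.2). ∎

### 4.3. The reduction.

The three constructions are now combined.

**ALGORITHM 4.1.** *Input: a constraint system $\Phi$ and one of the families (2.4), (2.5). Output: an instance of (1.5) and a threshold $\theta$.*

1. *Form $L_1,\ldots,L_m$ and $T$ as in subsection 4.2.*
2. *Form $k$, $\Gamma$, $W$, and $C$ as in section 3, and let $n=4k$.*
3. *Set $\theta=4k(D+1)T$ and $\zeta=4\Gamma^2n\theta$.*
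4. *Form $K$ and $M$ by (2.6) or (2.9), and from them $A$ and $B$.*

**THEOREM 4.3.** *Fix $0<\epsilon<1$. Let the subspaces be those of (2.4), or those of (2.5) with a fixed rational $\sigma\in(0,1)$. Given symmetric integer matrices $A,B$ of order $n=4k$ with $\Omega\succ0$, and a rational $\theta>0$, it is NP-hard to distinguish between*

$$\tau_k\le\theta\qquad\text{and}\qquad\tau_k>g_\epsilon(n)\,\theta.$$

*This remains true when the entries and the condition number of $\Omega$ are bounded by a fixed polynomial in $n$.*

*Proof.* Apply Theorem 4.1 with $\beta=1-\epsilon/2$. Repeat all constraints equally often so that $h\ge|\varphi|$, and run Algorithm 4.1. This takes polynomial time, and $|\varphi|\le n\le|\varphi|^{O(1)}$.

We have $D,w,q\le p\le m\le n$. Hence $T$, $\Gamma$, $\theta$, $\zeta$, and the entries of $A$ and $B$ are polynomially bounded in $n$. Since $\Omega$ is orthogonally similar to $K\oplus M$, Lemma 2.1 bounds its condition number polynomially as well. The entries have a common denominator that depends only on $\sigma$. It can be cleared at the end by scaling $A$, $B$, and $\theta$ together.

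If $\varphi$ is satisfiable, the first items of Lemma 4.2, Theorem 3.1, and Lemma 2.1 give $\tau_k\le\theta$.

Conversely, suppose that $\tau_k\le g\theta$, where $g=g_\epsilon(n)\le n$. Note that $\|W\|+3\le\Gamma+4\le2\Gamma$. By Lemma 2.1 there is a $Z$ with

$$\operatorname{trace}(Z^{\rm T}CZ)\le g\theta,\qquad\|Z^{\rm T}WZ-I_k\|\le\frac{2\Gamma n\theta}{\zeta}=\frac1{2\Gamma}.$$

By Theorem 3.1 and (4.1), there is a cover of trace at most $16\big(1+4(D+1)g\big)T$. Lemma 4.2 then gives

$$\operatorname{val}(\Phi)^{-1/D}\le8\big(17+64(D+1)g\big)=2^{O((\log|\varphi|)^{1-\epsilon})}.$$

For unsatisfiable $\varphi$, the left-hand side is at least $2^{(c/D)(\log|\varphi|)^{1-\epsilon/2}}$. This is a contradiction once $|\varphi|$ exceeds a constant. Shorter formulas are decided directly. ∎

The next corollary answers the question in [5, Remark 3.1].

**COROLLARY 4.4.** *Suppose that $\mathrm P\ne\mathrm{NP}$, and fix $0<\epsilon<1$. No polynomial-time algorithm returns, for every rational instance of (1.5), any one of the following:*

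1. *a number within the factor $g_\epsilon(n)$ of $\tau_k$;*
2. *a number within the factor $g_\epsilon(n)$ of the approximation error $\tau_k-\sum_{i\le k}\lambda_i$;*
3. *a rational matrix whose $k$ smallest positive eigenvalues have a sum within the factor $g_\epsilon(n)$ of $\tau_k$.*

*Proof.* The positive eigenvalues of a rational matrix, with their multiplicities, can be found within the factor 2 in polynomial time [7]. This applies to the matrix in item 3 and to the matrix in (1.1). Each item therefore yields an estimate of $\tau_k$ within $2g_\epsilon(n)$. For large $n$ we have $4g_\epsilon(n)^2<g_{\epsilon/2}(n)$. The reduction in Theorem 4.3, with $\epsilon/2$ in place of $\epsilon$, would then decide 3SAT. ∎

*Remark* 4.1. Hardness persists when the subspaces nearly contain the wanted eigenvectors. For the family (2.5), equations (2.7) and (2.8) show that $\tau_k$ does not depend on $\sigma$. Taking $Z$ with orthonormal columns and $\Delta_2=Z-WZ$ shows that $\tau_k\le n^{O(1)}$.

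Let $\left[\begin{smallmatrix}u\\v\end{smallmatrix}\right]$ be an eigenvector for $\lambda_i$, $i\le k$, scaled so that $u^{\rm T}u-v^{\rm T}v=1$. Its norm is at least 1, and $f(u,v)=\lambda_i\le\tau_k$. By (2.1) and (2.9), the lower halves of $u\pm v$ have norm at most $\sigma n^{O(1)}$. The sine of the angle between this eigenvector and $\mathcal U\times\mathcal V$ is therefore at most $\sigma n^{O(1)}$. Choosing $\sigma$ to be a suitable negative power of $n$ makes it smaller than any prescribed negative power of $n$, and the reduction stays polynomial.

## 5. An estimate within the factor $2k$.

The Hermitian parts used in section 3 also give a positive result. Return to arbitrary subspaces, with $C$ and $W$ as in (2.2), and write

$$S=\tfrac12(W+W^{\rm T}),\qquad N=\tfrac12(W-W^{\rm T}),\qquad W_t=S+\mathrm itN\quad(t\in\mathbb R).$$

If $Z^{\rm T}WZ=I_k$, then $Z^{\rm T}W_tZ=I_k$ for all $t$. So the Hermitian pencil $C-\mu W_t$ has at least $k$ positive eigenvalues. Let $\mu_k(t)$ be the $k$th smallest of them, and put

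$$\nu_k=\sup_{t\in\mathbb R}\mu_k(t).$$

For $\mu>0$, Sylvester's law of inertia shows that

$$\nu_k\le\mu\iff\mu W_t-C\text{ has at least }k\text{ nonnegative eigenvalues for every real }t.\tag{5.1}$$

Let $Z$ be feasible and let $\mu=\lambda_{\max}(Z^{\rm T}CZ)$. Then $Z^{\rm T}(\mu W_t-C)Z\succeq0$, so $\nu_k\le\mu$. In particular, $\nu_k$ is finite.

In the other direction, (5.1) allows us to apply Lemma A.1 of the appendix to $\nu_kS-C$ and $\nu_kN$. It gives a real matrix $Z_0$ with $k$ independent columns such that

$$Z_0^{\rm T}NZ_0=0,\qquad\nu_kZ_0^{\rm T}SZ_0\succeq Z_0^{\rm T}CZ_0\succ0.$$

Then $Z=Z_0(Z_0^{\rm T}SZ_0)^{-1/2}$ is feasible, and $Z^{\rm T}CZ\preceq\nu_kI_k$.

For rational $\mu$, the condition in (5.1) can be tested in polynomial time. The coefficients of the characteristic polynomial of $\mu W_t-C$ are polynomials in $t$ with rational coefficients. All its roots are real, so the signs of these coefficients determine the inertia by Descartes' rule. The sign patterns taken by a list of univariate polynomials can be enumerated in polynomial time [7].

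Finally, $k\lambda_{\min}(\Omega)\le\tau_k\le k\lambda_{\max}(\Omega)$, and the preceding paragraphs give $\nu_k\le\tau_k\le k\nu_k$. Polynomially many tests at powers of 2 therefore locate a $\mu$ with $\mu/2<\nu_k\le\mu$. Returning $k\mu$, we obtain the following theorem.

**THEOREM 5.1.** *Suppose that $\Omega\succ0$ and $k\le\dim\mathcal U$. Then*

$$\min_{Z^{\rm T}WZ=I_k}\lambda_{\max}(Z^{\rm T}CZ)=\nu_k,\qquad\text{and hence}\qquad\nu_k\le\tau_k\le k\nu_k.$$

*For rational input, a number in $[\tau_k,2k\tau_k]$ can be computed in polynomial time.*

Thus the largest eigenvalue of $Z^{\rm T}CZ$ can be minimized through eigenvalue problems, although minimizing its trace is hard. In the classical Rayleigh–Ritz procedure, one subspace minimizes both.

## 6. Concluding remarks.

The principle (1.2) and its form (1.3), (1.4) are equivalent on the whole space, but they behave very differently on a pair of subspaces. The first reduces to an eigenvalue problem. For the second, unless P = NP, the best factor attainable in polynomial time lies between $2^{(\log k)^{1-\epsilon}}$ and $2k$. By (2.3), the same hardness holds for minimizing $\operatorname{trace}(Z^{\rm T}CZ)$ subject to $Z^{\rm T}WZ=I_k$ with $C\succ0$ and a general real $W$. The symmetry assumed in the trace principles of [11, 15] is therefore essential to their tractability.

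We have not closed the gap between the two factors. Our reduction has polynomial size and turns a soundness error $\delta$ into a gap of order $\delta^{-1/D}$. Theorem 4.1 with $\beta=1$, the statement conjectured in [8], would thus give hardness within a fixed power of $k$.

The lower bound is a worst-case statement in which $k$ grows with $n$. It does not address fixed $k$, or the particular subspaces generated by a given iteration. Nor does it make the eigenvalues of (1.1) hard to compute, since replacing both subspaces by $\mathcal U+\mathcal V$ restores an eigenvalue problem. It shows that some change of the subproblem, such as this one or the passage to $K$ and $M$, cannot be avoided in general.

## Appendix. Real isotropic subspaces.

The lemma below is a real, one-sided counterpart of the theorem of Li and Sze [14] on totally isotropic subspaces of complex matrices. As in their work, the proof goes through a canonical form.

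**LEMMA A.1.** *Let $S$ be real symmetric and $N$ real skew-symmetric, of the same order. Suppose that $S+\mathrm itN$ has at least $k$ nonnegative eigenvalues for every real $t$. Then there is a real $Z$ with $k$ orthonormal columns such that $Z^{\rm T}NZ=0$ and $Z^{\rm T}SZ\succeq0$.*

*Proof.* The argument has three steps.

1\. *Reduction to a generic pair.* If $N$ is singular, let $N_0$ be a basis matrix of its kernel. For $\rho>0$ consider

$$S\oplus(-\rho I),\qquad\begin{bmatrix}N&N_0\\-N_0^{\rm T}&0\end{bmatrix}.$$

The second matrix is nonsingular, and the hypothesis holds for this pair by Cauchy's interlacing theorem. If $\left[\begin{smallmatrix}Z_\rho\\Z_\rho'\end{smallmatrix}\right]$ satisfies the conclusion for this pair, then $\rho\|Z_\rho'\|^2\le\|S\|$. Any limit point of $Z_\rho$ as $\rho\to\infty$ then satisfies it for $(S,N)$. So we may assume that $N$ is nonsingular.

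The discriminant of the characteristic polynomial of $N^{-1}S$ is a polynomial in the entries of $S$. It is not identically zero. To see this, bring $N$ by congruence to a direct sum of copies of $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and take $S=I_2\oplus2I_2\oplus\cdots$. An arbitrarily small positive definite perturbation of $S$ therefore makes all eigenvalues of $N^{-1}S$ simple. Such a perturbation preserves the hypothesis, and the conclusion passes to limits. So we may assume that the eigenvalues are simple. They are then nonzero, because the characteristic polynomial is even.

2\. *Splitting the space.* If $Sx=\lambda Nx$ and $Sy=\lambda'Ny$, then

$$x^{\rm T}Sy=\lambda'x^{\rm T}Ny=-\lambda x^{\rm T}Ny.$$

Both forms therefore vanish on $(x,y)$ unless $\lambda+\lambda'=0$. It follows that the real space splits, orthogonally for both forms, into $\mathcal H_-\oplus\mathcal H_+$ and one plane for each pair of imaginary eigenvalues. Here $\mathcal H_-$ and $\mathcal H_+$ are the invariant subspaces for the open left and right half-planes. They have the same dimension $d$, and both forms vanish on $\mathcal H_-$.

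On $\mathcal H_-\oplus\mathcal H_+$, the Hermitian form $S+\mathrm itN$ is nonsingular for all real $t$ and vanishes on a subspace of half the dimension. It thus has exactly $d$ nonnegative eigenvalues there.

On each of the planes, $N^{-1}S$ has positive determinant, so $S$ is definite. In a suitable basis of the plane, $N=J$ and either $S=a_iI_2$ or $S=-b_jI_2$, with $a_i,b_j>0$. Let $\pi$ be the number of planes of the first kind. For $t>0$ different from all $a_i$ and $b_j$, the hypothesis says that

$$k\le d+\pi+\#\{i:a_i>t\}+\#\{j:b_j<t\}.\tag{A.1}$$

3\. *Pairing the planes.* Form a bipartite graph by joining $i$ to $j$ when $a_i\ge b_j$. Take a maximum matching, and let $\chi$ be its size. For a matched pair, the vectors $(x,\operatorname{diag}(1,-1)x)$ with $x\in\mathbb R^2$ form a plane on which $N$ vanishes and $S=(a_i-b_j)I_2\succeq0$. Take these planes, one line from each unmatched plane of the first kind, and $\mathcal H_-$. Their sum has dimension $d+\pi+\chi$. On it, $N$ vanishes and $S$ is positive semidefinite.

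By König's theorem, the graph has a vertex cover of size $\chi$. Every $a_i$ outside this vertex cover is smaller than every $b_j$ outside it. Choose $t>0$ above all such $a_i$, below all such $b_j$, and different from every $a_i$ and $b_j$. Each index counted in (A.1) then belongs to the vertex cover. Hence $k\le d+\pi+\chi$, which proves the lemma. ∎
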